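# A SHORT PROOF OF THE CONSISTENCY OF POSTERIOR DISTRIBUTIONS IN HELLINGER DISTANCE

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Barron, Schervish and Wasserman on almost sure Hellinger consistency of posterior distributions, with its original assumptions and constants. The proof needs no lower bound on the marginal likelihood and no partition of the sieve. The upper brackets are added together to define a single event, and the Kullback–Leibler condition is used only to select a single distribution, to whose likelihood ratio the strong law of large numbers is applied.

*AMS subject classification.* 62G20.
*Key words and phrases.* Bracketing, change of measure, Hellinger distance, posterior consistency.

## 1. Introduction

A posterior distribution is consistent if it concentrates near the distribution $P_0$ that generates the data. By the theorem of Doob (1949), this happens for almost every $P_0$ under the prior. Schwartz (1965) obtained weak consistency at any specified $P_0$ whose Kullback–Leibler neighborhoods all have positive prior mass. Barron, Schervish and Wasserman (1999), henceforth BSW, obtained Hellinger consistency by adding a second condition: outside a set of exponentially small prior mass, the densities must lie below a moderate number of upper brackets. Their proof runs through seven lemmas.

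Several other routes are now known. One combines tests against the members of a cover; see Barron (1988), Ghosal, Ghosh and Ramamoorthi (1999) and Ghosal and van der Vaart (2017). Another sums square roots of posterior masses over a cover; see Walker (2004) and Choi and Ramamoorthi (2008). The shortest that we know starts from the device of Walker and Hjort (2001), who bound a likelihood by the geometric mean of itself and the maximized likelihood. Bariletto and Walker (2026) develop this approach for sieves on which the largest likelihood ratio does not grow exponentially, and they interpret it through generalized likelihood ratio tests. We also use this device, and claim no novelty for it.

These routes all rely on Schwartz's almost sure lower bound for the denominator in Bayes' formula. Kleijn (2021) recasts that step. He bounds the expected posterior mass under a prior mixture and then transfers the bound to $P_0$ by "remote contiguity." We follow him in working with the integrated form of Bayes' rule. His transfer, however, still requires a comparison of $P_0^n$ with a mixture.

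The idea of the present proof is that no such comparison is needed. If a sequence of statistics has exponentially small expectation on average over the prior, then it has exponentially small expectation under almost every individual $Q$. One of these $Q$ is close to $P_0$ in Kullback–Leibler information. We fix it, use it for all $n$, and change measure from $Q$ to $P_0$. What remains is the ordinary strong law for one i.i.d. sequence.

Section 2 contains the theorem and its complete proof. Section 3 tries the argument on two priors, and Section 4 compares it step by step with the earlier proofs.

## 2. General results

Let $(\mathscr X,\mathscr B,\lambda)$ be a probability space and let $\mathscr P$ be the set of probabilities $P\ll\lambda$, with densities $f_P$. Give $\mathscr P$ the Borel $\sigma$-field of the Hellinger metric
$$
d(P,Q)=\Big\{\int\big(\sqrt{f_P}-\sqrt{f_Q}\big)^2\,d\lambda\Big\}^{1/2},
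$$
and let $\pi$ be a prior on $\mathscr P$. The observations $X_1,X_2,\dots$ are i.i.d. from $P_0\in\mathscr P$, whose density is $f_0$, and $X^n=(X_1,\dots,X_n)$. We write $E_P$ for expectation under $P^\infty$ and $E_0$ for $E_{P_0}$. For a bounded measurable function $Y$ of $X^n$, the map $P\mapsto E_PY$ is continuous, and hence measurable.

Put $L_n(P)=\prod_{i=1}^n f_P(x_i)$ and $p_n=L_n(P_0)$. Then
$$
\int\sqrt{L_n(P)\,p_n}\;d\lambda^n=\Big(\int\sqrt{f_Pf_0}\,d\lambda\Big)^n=\Big(1-\frac{d(P_0,P)^2}{2}\Big)^n. \tag{1}
$$
The Kullback–Leibler information is $\mathscr I(P_0;P)=\int\log(f_0/f_P)\,dP_0$. The negative part of the integrand is at most $f_P/f_0$, so the integrand is $P_0$-integrable whenever $\mathscr I(P_0;P)<\infty$. Let
$$
N_\varepsilon=\{P:\mathscr I(P_0;P)\le\varepsilon\},\qquad A_\varepsilon=\{P:d(P_0,P)\le\varepsilon\}.
$$

We use only the property that defines the posterior $\pi(B\mid X^n)\in[0,1]$ as a conditional probability. For measurable $B\subseteq\mathscr P$ and $G\subseteq\mathscr X^n$,
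$$
\int E_Q\big[1_G\,\pi(B\mid X^n)\big]\,d\pi(Q)=\int_B P^n(G)\,d\pi(P). \tag{2}
$$
BSW state their theorem for the version $\pi(B\mid x^n)=m_n^{-1}\int_BL_n\,d\pi$, where the densities are jointly measurable, $m_n=\int L_n\,d\pi$, and a fixed distribution is used when $m_n\in\{0,\infty\}$. This version satisfies (2). Indeed, $m_n$ has integral 1 and so is finite a.e. Hence $m_n\,\pi(B\mid\cdot)=\int_BL_n\,d\pi$ a.e. $[\lambda^n]$, and we integrate over $G$.

The following definition, assumptions and theorem are those of BSW.

**Definition 1.** For $C\subseteq\mathscr P$ and $\delta>0$, let $\mathscr H(C,\delta)$ be the logarithm of the least $k$ for which there are nonnegative functions $g_1,\dots,g_k$, each with $\int g_j\,d\lambda\le1+\delta$, such that every $P\in C$ has $f_P\le g_j$ a.e. $[\lambda]$ for some $j$. The $g_j$ are called *upper brackets*.

**Assumption 1.** $\pi(N_\varepsilon)>0$ whenever $\varepsilon>0$.

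**Assumption 2.** To each $\varepsilon>0$ there correspond sets $\mathscr F_n\subseteq\mathscr P$ and positive constants $c,c_1,c_2,\delta$, with
$$
c<\big([\varepsilon-\sqrt\delta]^2-\delta\big)/2\qquad\text{and}\qquad\delta<\varepsilon^2/4,
$$
such that, for all large $n$,

(i) $\pi(\mathscr F_n^c)\le c_1e^{-nc_2}$;

(ii) $\mathscr H(\mathscr F_n,\delta)\le nc$.

**Theorem 1.** *If Assumptions 1 and 2 hold, then $\pi(A_\varepsilon\mid X^n)\to1$ a.s. $[P_0^\infty]$ for every $\varepsilon>0$.*

The proof has two parts. Lemma 1 uses Assumption 1 to turn an exponentially small prior average into almost sure convergence under $P_0$. Assumption 2 then supplies events $G_n$, which occur for all large $n$, such that the lemma applies to $1_{G_n}\pi(A_\varepsilon^c\mid X^n)$. The conclusion of the lemma goes back in substance to Schwartz (1965) and Barron (1988); the simplification lies in its proof.

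**Lemma 1.** *Let Assumption 1 hold, and let $Y_n=Y_n(X^n)\in[0,1]$ be measurable. If $\int E_QY_n\,d\pi(Q)=O(e^{-3n\eta})$ for some $\eta>0$, then $e^{n\eta}Y_n\to0$ a.s. $[P_0^\infty]$.*

**Proof.** The function $S(Q)=\sum_ne^{2n\eta}E_QY_n$ is $\pi$-integrable, so it is finite a.e. $[\pi]$. By Assumption 1 we can therefore fix one $Q$ with
$$
S(Q)<\infty\qquad\text{and}\qquad\mathscr I(P_0;Q)<\eta .
$$
Let $R_n=L_n(Q)/p_n$, which is defined a.s. $[P_0^\infty]$. Since
$$
E_0(R_nY_n)=\int_{\{p_n>0\}}L_n(Q)\,Y_n\,d\lambda^n\le E_QY_n,
$$
the series $\sum_ne^{2n\eta}R_nY_n$ has finite mean under $P_0^\infty$, and so its terms tend to 0 a.s. By the strong law of large numbers, $n^{-1}\log R_n\to-\mathscr I(P_0;Q)>-\eta$ a.s. Thus, almost surely, $e^{n\eta}Y_n\le e^{2n\eta}R_nY_n$ for all large $n$. $\square$

**Proof of Theorem 1.** Fix $\varepsilon>0$, take the sets and constants of Assumption 2, and let $n$ be large. Note that $c<\varepsilon^2/2-\varepsilon\sqrt\delta<\varepsilon^2/2-\delta$. Let $g_1,\dots,g_k$, with $k\le e^{nc}$, be upper brackets for $\mathscr F_n$, and define
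$$
u_n=\sum_{j=1}^k\prod_{i=1}^ng_j(x_i),\qquad G_n=\big\{x^n:u_n\le e^{n\varepsilon^2/2}p_n\big\}.
$$
Since $\int u_n\,d\lambda^n\le e^{nc}(1+\delta)^n\le e^{n(c+\delta)}$,
$$
P_0^n(G_n^c)=\int_{G_n^c}p_n\,d\lambda^n\le e^{-n\varepsilon^2/2}\int u_n\,d\lambda^n\le e^{-n(\varepsilon^2/2-c-\delta)}. \tag{3}
$$
These bounds are summable. By the Borel–Cantelli lemma, $X^n\in G_n$ for all large $n$, a.s. $[P_0^\infty]$.

If $P\in\mathscr F_n\setminus A_\varepsilon$, then $L_n(P)\le u_n\le e^{n\varepsilon^2/2}p_n$ a.e. on $G_n$. So, by (1),
$$
P^n(G_n)=\int_{G_n}L_n(P)\,d\lambda^n\le e^{n\varepsilon^2/4}\int\sqrt{L_n(P)\,p_n}\;d\lambda^n\le e^{-n\varepsilon^2/4}. \tag{4}
$$

Now put $Y_n=1_{G_n}\pi(A_\varepsilon^c\mid X^n)$. By (2), (4) and part (i) of Assumption 2,
$$
\int E_QY_n\,d\pi(Q)=\int_{A_\varepsilon^c}P^n(G_n)\,d\pi(P)\le e^{-n\varepsilon^2/4}+c_1e^{-nc_2}. \tag{5}
$$
Lemma 1 gives $Y_n\to0$ a.s. $[P_0^\infty]$. Almost surely, $Y_n=\pi(A_\varepsilon^c\mid X^n)$ for all large $n$, and the theorem follows. $\square$

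The proof shows that the convergence is exponentially fast and holds for every version of the posterior. It also uses the brackets only through the envelope $u_n$, which gives the following variant.

**Proposition 1.** *Let Assumption 1 hold, let $0<\varepsilon<\sqrt2$, and let the sets $\mathscr F_n$ satisfy part (i) of Assumption 2. Suppose that, for all large $n$, there is a measurable $u_n\ge0$ such that $L_n(P)\le u_n$ a.e. for each $P\in\mathscr F_n\setminus A_\varepsilon$ and $\int u_n\,d\lambda^n\le e^{nb}$, where*
$$
b<\kappa(\varepsilon)=-2\log(1-\varepsilon^2/2). \tag{6}
$$
*Then $\pi(A_\varepsilon\mid X^n)\to1$ a.s. $[P_0^\infty]$.*

**Proof.** Choose $a$ with $b<a<\kappa(\varepsilon)$, and repeat the last proof with $G_n=\{u_n\le e^{na}p_n\}$. The bounds in (3) and (4) become $e^{-n(a-b)}$ and $e^{-n(\kappa(\varepsilon)-a)/2}$. $\square$

Since $\kappa(\varepsilon)\ge\varepsilon^2$, and $A_\varepsilon=\mathscr P$ for $\varepsilon\ge\sqrt2$, the two restrictions on $c$ and $\delta$ in Assumption 2 can be replaced by the weaker restriction $c+\delta<\varepsilon^2$.

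## 3. Two prior distributions

The first example shows that an envelope can be easier to find than brackets. The second shows that the constant in (6) cannot be improved. Neither is needed for Theorem 1. In both, $\lambda$ is Lebesgue measure on $[0,1]$.

**3.1. Histograms.** Suppose that the prior draws an integer $N$ from a distribution with an exponentially decreasing tail, and then draws, in any manner, a density that is constant on each of $N$ equal intervals. Fix $t>0$, and let $\mathscr F_n$ consist of the histograms with $N\le M=\lceil tn\rceil$. Part (i) of Assumption 2 then holds.

For given $N$, the likelihood is maximized by the empirical histogram, whose cell probabilities are multiples of $1/n$. Let $u_n$ be the sum of $L_n(P)$ over all histograms $P$ of this form with $N\le M$. Then $u_n$ is an envelope for $\mathscr F_n$, and
$$
\int u_n\,d\lambda^n\le\sum_{N=1}^M\binom{n+N-1}{N-1}=\binom{n+M}{M-1}\le\Big(\frac{e(n+M)}{M}\Big)^M.
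$$
This is the familiar counting bound for the integrated maximum likelihood of Shtarkov (1987). The right-hand side has exponential rate $t\log\{e(1+t)/t\}$, which is less than $\kappa(\varepsilon)$ for small $t$. By Proposition 1, the posterior is consistent at every $P_0$ that satisfies Assumption 1.

**3.2. The counterexample of BSW.** In their Section 3.5, BSW take $P_0$ to be uniform and construct a prior that satisfies Assumption 1 and is carried by two sets, $\mathscr P_0$ and $\mathscr P_*$. The densities in $\mathscr P_0$ are $\exp\{-\theta+\sqrt{2\theta}\,\Phi^{-1}(x)\}$ for $0<\theta<1$, where $\Phi$ is the standard normal distribution function. Those in $\mathscr P_*$ take only the values 0 and 2. They prove that $\limsup_n\pi(\mathscr P_*\mid X^n)=1$ a.s.

The affinity $\int\sqrt{f_0f_P}\,d\lambda$ equals $2^{-1/2}$ on $\mathscr P_*$, and equals $e^{-\theta/4}>e^{-1/4}>2^{-1/2}$ on $\mathscr P_0$. So, for $\varepsilon$ slightly less than $\varepsilon_*=(2-\sqrt2)^{1/2}$, we have $\mathscr P_0\subseteq A_\varepsilon$ and $\mathscr P_*\subseteq A_\varepsilon^c$.

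Take $\mathscr F_n=\mathscr P_0\cup\mathscr P_*$, $u_n=2^n$ and $b=\log2$. Every hypothesis of Proposition 1 holds except (6), and the conclusion fails. Since $\kappa(\varepsilon)\uparrow\log 2$ as $\varepsilon\uparrow\varepsilon_*$, the factor 2 in front of the logarithm in (6) cannot be replaced by a larger constant.

## 4. Discussion

The original proof partitions the sieve according to the brackets, bounds the distance from each relevant bracket to $f_0$, and proves a large deviation inequality for each one. The covering proofs need either a test against each ball or a recursion for the predictive densities within each cell. None of these steps appears in Section 2.

The closest competitor is the proof obtained by applying the Walker–Hjort device on the sieve. With $R_n(P)=L_n(P)/p_n$, it starts from
$$
\pi(A_\varepsilon^c\mid X^n)\le\frac{\displaystyle\int_{\mathscr F_n^c}R_n\,d\pi+(u_n/p_n)^{1/2}\int_{A_\varepsilon^c}R_n^{1/2}\,d\pi}{\displaystyle\int R_n\,d\pi}.
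$$
One must show that the ratio is well defined and estimate four random quantities almost surely. The numerator takes three first-moment arguments, or two if the proof is phrased with a test. The denominator requires the strong law to be combined with an integral over the prior. This is done with Fubini's theorem and Fatou's lemma, as in Lemmas 3 and 4 of BSW, or with Fubini's theorem and Jensen's inequality.

The present proof has two first-moment arguments, namely (3) and the series in Lemma 1. The denominator estimate is replaced by the choice of one point from a set of positive measure. The proof never divides by $m_n$, so it need not show that $m_n>0$ under $P_0$. It also handles densities one at a time, so their joint measurability is needed only to write down Bayes' formula.

The change of measure between $P_0^n$ and a fixed $Q^n$ is classical; see, for instance, Example 3.2 in the arXiv version of Kleijn (2021). The step that we have not seen elsewhere is to choose $Q$ after the statistics $Y_n$ are given, so that this elementary comparison suffices.

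Inequality (4) depends on pointwise domination. It therefore does not by itself give the extension to $L_1$ entropy due to Ghosal, Ghosh and Ramamoorthi (1999). For that result, one takes $G_n$ to be the acceptance region of their test, and then argues through (5) and Lemma 1 as before.
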